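\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{main}{Theorem}
\renewcommand{\themain}{\Alph{main}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\sm}{\mathsf m}
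\newcommand{\eps}{\varepsilon}

\title{Wide Two-Layer Networks under $\mu$P:\\
The Third-Moment Threshold and Optimal Rates\\ for the Mean-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We prove four results on the mean-field limit of noisy gradient descent for two-layer networks with both layers trained. The activation is any Lipschitz function, ReLU included. The data need only two moments, the horizon is finite but arbitrary, and no log-Sobolev inequality is assumed. First, the mean-field equation has a solution for every initialization with two moments. With three moments, and in fact with slightly less, the solution is unique and the finite network converges to it.

Second, with $p\in[3,4]$ moments the mean squared prediction error, truncated at one, is $O(N^{1-p/2})$ at width $N$. This exponent is optimal for each $p$. Third, when all moments are finite, the untruncated error and the gap in expected risk are $O(N^{-1})$, and the relative entropy of the whole particle system stays bounded. The squared-Wasserstein rate is $N^{-2/(d+2)}$ in input dimension $d\ge3$, and is never $N^{-1}$.

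Fourth, three is the exact critical moment. For a ReLU network on four data points, at any positive temperature, we construct an initialization with all moments of order below three for which the output stays random as $N\to\infty$. These results strengthen and correct the existence theorem of \citet{xodarev}.

\paragraph*{Keywords.} Mean-field Langevin dynamics; ReLU networks; propagation of chaos; heavy-tailed initialization; relative entropy; non-uniqueness.

\paragraph*{MSC 2020 classification.} Primary: 68T07, 60K35. Secondary: 60H10, 35Q84.

\tableofcontents

\section{Introduction}

\subsection{The structural gap}
The mean-field description of a wide network is usually justified by coupling each neuron to an independent copy and applying Gronwall's lemma. This needs a Lipschitz drift. The neuron $a\sigma(w\cdot x+b)$ with both layers trained does not have one. For smooth $\sigma$ the local Lipschitz constant grows with $|a|$, and for ReLU on a finite data set the drift is discontinuous. Existing theorems for networks therefore clip the neuron, assume smoothness, or ask for very light initial tails.

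\citet[Theorem A]{xodarev} considers the unclipped model and asks for the largest moment class in which the limit holds. That theorem assumes a Lipschitz activation, sub-Gaussian inputs, an initialization with full support and moments of every order, and a log-Sobolev inequality (LSI). It asserts existence, uniqueness and convergence on $[0,T]$, with rate $N^{-1}$ for the regularized objective and for the squared Wasserstein distance. Its maximality statement says that the initial law does not belong to any class with a stronger weight. This does not determine which tails the dynamics can tolerate.

The two rates also need correction. The regularized objective is $+\infty$ at every empirical measure, and no measure with $N$ atoms approximates the limit at the stated Wasserstein rate (Theorem~\ref{thm:C}(iii)). We determine the critical moment and prove rates that do hold. No result of \citet{xodarev} is used in the proofs.

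\subsection{The contribution}
Theorem~\ref{thm:A} gives existence under two moments. It gives uniqueness and convergence whenever
\begin{equation}\label{eq:osgood}
\int_1^\infty\frac{dL}{L\,M(L)^{2/3}}=\infty,\qquad
M(L)=\int\jb\theta^2\min(\jb\theta,L)\,d\mu_0(\theta),\qquad \jb\theta=1+|\theta|.
\end{equation}
This holds if the initial law $\mu_0$ has a third moment, and also if $\mu_0(|\theta|>L)\lesssim L^{-3}(\log L)^{1/2}$.

Theorem~\ref{thm:B} gives the optimal rate $N^{1-p/2}$ under $p\in[3,4]$ moments, including the critical case $p=3$. The main tool is an entropy inequality in which the neurons are revealed in decreasing order of initial size. This ordering makes the Gronwall constant depend on the empirical third moment and on no higher one.

Theorem~\ref{thm:C} treats initializations with all moments, such as the Gaussian one of $\mu$P. It proves the rate $N^{-1}$ for the squared prediction error, the entropy per neuron, the expected risk, and the law of one neuron in weighted total variation. It also identifies the true Wasserstein rate for $d\ge3$.

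Theorem~\ref{thm:D} shows that uniqueness and convergence can both fail when $\mu_0(|\theta|>L)\lesssim L^{-3}(\log L)^9$. The example works for ReLU and for its mollifications, so smoothness of the activation does not lower the threshold.

\subsection{The moment threshold}
The exponent three has a simple explanation. A neuron of size $R$ contributes about $R^2$ to the output. A perturbation of size $\eps$ in the residual changes its drift by about $R\eps$. Because of the noise, this changes its law by at most a multiple of $R\eps$, however irregular $\sigma'$ is. The total response is thus at most of order $\eps\,\E R^3$. When this moment is infinite, a few very large neurons can decide on which side of a kink a more numerous group of smaller neurons falls. That group decides for the next one, and the cascade reaches macroscopic size in finite time.

\subsection{Relation to the literature}
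The mean-field limit of two-layer networks was developed by \citet{mmn} and \citet{chizatbach}, among others. The closest quantitative result for noisy training of both layers is that of \citet{mmm}. For bounded activations, smooth kernels and bounded initial output weights, they bound the finite-width error in the risk by $N^{-1/2}e^{O(\sqrt{\log N})}$ with high probability. They also treat time discretization, which we do not. For the noiseless flow, \citet{petit} prove well-posedness under sub-Gaussian initialization when $\sigma'$ is bounded and Lipschitz. \citet{crw} and \citet{nitanda} obtain bounds on an infinite horizon from an LSI and a globally Lipschitz drift. \citet{arnese} obtain the sharp entropy rate for $k$ particles, assuming six bounded derivatives and a sub-Gaussian initial law. None of these sets of hypotheses covers ReLU on general data, even with Gaussian initialization.

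The use of Girsanov's theorem and total variation for irregular McKean--Vlasov equations is well established; see \citet{jourdain}, \citet{mishura}, \citet{lacker18} and, with weights, \citet{mehri}. Our qualitative convergence proof adapts the change of measure in \citet{lacker18}. Entropy methods for propagation of chaos are developed in \citet{jabinwang} and \citet{lacker23}. Revealing coordinates one at a time is the idea of \citet{marton}, and we use an elementary relative of the weighted Pinsker inequalities of \citet{bolley}. Weak errors are estimated through a backward equation, as in \citet{talay}. \citet{scheutzow} showed that locally Lipschitz coefficients do not ensure uniqueness for McKean--Vlasov equations, and \citet{erny} proves uniqueness for a class of them under exponential moments. To our knowledge, criterion \eqref{eq:osgood}, Lemma~\ref{lem:ordered} and the construction in Section~\ref{sec:D} are new.

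\subsection{Organization}
Section~\ref{sec:setup} describes the model and proves the a priori bounds. Sections~\ref{sec:A}--\ref{sec:D} each state and prove one theorem. Section~\ref{sec:examples} lists examples, and Section~\ref{sec:open} says what remains open. Appendix~\ref{app} states the standard facts (F1)--(F5) used in the proofs.

\section{Notation and the mean-field setup}\label{sec:setup}

\subsection{Data and architecture}
Fix a horizon $T>0$, a temperature $\lambda>0$ and a data law $\rho$ on $\R^d\times\R$ with input marginal $\rho_X$. Put $D=d+2$ and $\tilde x=(x,1)$. A neuron is $\theta=(v,a)\in\R^D$, where $v=(w,b)$. Let $H=L^2(\rho_X)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. We write $\nu\psi=\int\psi\,d\nu$.

\begin{definition}[Feature, network and risk]
Set $\Phi(\theta)(x)=a\sigma(v\cdot\tilde x)$, $f_\nu=\nu\Phi$, $f^*(x)=\E[y\mid x]$ and $\cR(\nu)=\frac12\int(f_\nu(x)-y)^2d\rho$. For $r\in H$ set
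\[
J(\theta)r=\int r(x)\,\big(a\sigma'(v\cdot\tilde x)\tilde x,\ \sigma(v\cdot\tilde x)\big)\,d\rho_X(x)\in\R^D .
\]
Thus $J(\theta)(f_\nu-f^*)$ is the gradient of the first variation of $\cR$ at $\nu$.
\end{definition}

\subsection{Hypothesis labels}
The following are assumed throughout.

\paragraph{H1. Activation.} $\sigma$ is Lipschitz, and $\sigma'$ is a bounded Borel function equal to the derivative wherever that exists.

\paragraph{H2. Data.} $\int(|x|^2+y^2)\,d\rho<\infty$.

\paragraph{H3. Reference drift.} The drift $h=\lambda\nabla\log\pi$ of the reference measure $\pi$ is Borel, $|h(\theta)|\le C\jb\theta$, and its last coordinate satisfies $a\,h_a(\theta)\le C(1+a^2)$. The main case is weight decay, $h(\theta)=-\kappa\theta$ with $\kappa\ge0$.

\medskip
By H1, H2 and Cauchy--Schwarz,
\begin{equation}\label{eq:basic}
|J(\theta)r|\le C\jb\theta\|r\|,\qquad \|\Phi(\theta)\|\le C\jb\theta^2,\qquad
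\|\Phi(\theta)-\Phi(\theta')\|\le C(\jb\theta+\jb{\theta'})|\theta-\theta'|.
\end{equation}
The $v$-component of $J(\theta)r$ is at most $C|a|\|r\|$. Constants may depend on $T,\lambda,d,\sigma,\rho,h$ and on the moments of $\mu_0$ assumed finite, but never on $N$.

\subsection{The mean-field Langevin SDE}
The particle system, which is the mean-field form of $\mu$P training studied by \citet{xodarev}, is
\begin{equation}\label{eq:particles}
d\theta_i=\big(-J(\theta_i)r^N_t+h(\theta_i)\big)dt+\sqrt{2\lambda}\,dB_i,\qquad
r_t^N=f_{\mu^N_t}-f^*,\qquad \mu_t^N=\frac1N\sum_{i=1}^N\delta_{\theta_i(t)} .
\end{equation}
The $\theta_i(0)$ are iid with law $\mu_0\in\cP_2(\R^D)$. By (F1) there is a weak solution, unique in law, up to explosion. Proposition~\ref{prop:apriori} excludes explosion. Let $\cC=C([0,T];\R^D)$ with the supremum norm. We write $P^N$ for the law of the $N$ paths and $\mu^N\in\cP_2(\cC)$ for their empirical measure.

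\begin{definition}[Driven neuron and mean-field solution]
For $r\in C([0,T];H)$ let $Q^r_\vartheta$ be the law of
\begin{equation}\label{eq:driven}
dX_t=\beta^r_t(X_t)\,dt+\sqrt{2\lambda}\,dB_t,\qquad \beta_t^r(\theta)=-J(\theta)r_t+h(\theta),\qquad X_0=\vartheta,
\end{equation}
and let $Q^r=\int Q^r_\vartheta\,d\mu_0(\vartheta)$. For $\nu\in\cP_2(\cC)$ put $r(\nu)_t=f_{\nu_t}-f^*$. A \emph{solution} is a law $\mu\in\cP_2(\cC)$ with $\mu=Q^{r(\mu)}$. The set of solutions is denoted by $\cS$.
\end{definition}

By \eqref{eq:basic}, $\nu\mapsto r(\nu)$ is Lipschitz on bounded sets from $(\cP_2(\cC),W_2)$ to $C([0,T];H)$. By It\^o's formula and (F5), the marginal flows of solutions are exactly the weak solutions in $C([0,T];\cP_2)$, started at $\mu_0$, of
\[
\partial_t\mu_t=\nabla\cdot\big(\mu_t\,[J(\theta)(f_{\mu_t}-f^*)-h]\big)+\lambda\Delta\mu_t .
\]

\subsection{Moment bounds}
For a path $\gamma$ let $[\gamma]=\jb{\gamma_0}+\sup_{s\ne t}|\gamma_t-\gamma_s|/|t-s|^{2/5}$. The variable $[B]$ has Gaussian tails. If a process $\theta$ with noise $\sqrt{2\lambda}\,dB$ has drift at most $K\jb{\theta(t)}$, then Gronwall's lemma gives
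\begin{equation}\label{eq:envelope}
\sup_{t\le T}\jb{\theta(t)}+[\theta]\le C_K\Gamma,\qquad \Gamma=\jb{\theta(0)}+[B].
\end{equation}
We write $\Gamma_i$ for this variable for neuron $i$. The $\Gamma_i$ are iid. Set
\[
m(t)=\frac1N\sum_i\jb{\theta_i(t)}^2,\qquad m^*=\sup_{t\le T}m(t),\qquad \tau_K=\inf\{t\le T:m(t)\ge K\},
\]
with $\inf\emptyset=\infty$. Since $\|r^N_t\|\le Cm(t)$, all neurons satisfy \eqref{eq:envelope} on $\{m^*\le K\}$.

\begin{proposition}[A priori bound]\label{prop:apriori}
The system does not explode, and $\E[(m^*)^q\mid\theta(0)]\le C_q\,m(0)^{2q}$ for $q\ge1$. For each $K_0$ there is $K$ such that, on $\{m(0)\le K_0\}$,
\[
\PP(m^*\ge K\mid\theta(0))\le C_qN^{-q}\qquad\text{for all }q\ge1.
\]
\end{proposition}
\begin{proof}
Condition on the initial values and stop at $\tau_n$. All bounds will be uniform in $n$. Let $A_t=N^{-1}\sum_ia_i(t)^2$. Since $\Phi$ is linear in $a$, It\^o's formula gives
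\[
dA_t=\Big(-2(r^N_t,r^N_t+f^*)+\frac2N\sum_ia_ih_a(\theta_i)+2\lambda\Big)dt+d\mathcal N_t,
\]
where the martingale $\mathcal N$ has quadratic variation $8\lambda N^{-1}\int A_t\,dt$. We have $-2(r,r+f^*)\le-\|r\|^2+\|f^*\|^2$. With $\mathcal N^*=\sup_t|\mathcal N_t|$, H3 and Gronwall's lemma yield
\[
Z:=\sup_tA_t+\int\|r^N_t\|^2dt\le C(1+A_0+\mathcal N^*).
\]
The Burkholder--Davis--Gundy inequality gives $\|\mathcal N^*\|_{L^q}\le C_qN^{-1/2}\|Z\|_{L^q}^{1/2}$. Hence $\|\mathcal N^*\|_{L^q}\le C_q(m(0)/N)^{1/2}$.

The drift of $v_i$ is at most $C(|a_i|\|r^N_t\|+\jb{\theta_i})$, and $\int A_t^{1/2}\|r_t^N\|\,dt\le\sqrt T Z$. Minkowski's inequality and Gronwall's lemma, applied to $m(t)^{1/2}$, give
\[
m^*\le C\Big(m(0)^2+(\mathcal N^*)^2+\frac1N\sum_i[B_i]^2\Big).
\]
This proves non-explosion and the moment bound. If $m(0)\le K_0$, then $\mathcal N^*\le1$ and $N^{-1}\sum_i[B_i]^2\le\E[B]^2+1$ outside an event of probability $O(N^{-q})$ for every $q$. This proves the last claim.
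\end{proof}

\subsection{The switched system}
Fix $r\in C([0,T];H)$ and a stopping time $\tau\le\tau_K$ of the $N$ paths. The \emph{switched system} follows \eqref{eq:particles} until $\tau$, after which each neuron follows \eqref{eq:driven}. The drift of neuron $i$ is then $\beta^r_t(\theta_i)+\eta_i(t)$, where
\[
\eta_i(t)=-\one_{\{t<\tau\}}J(\theta_i(t))(r^N_t-r_t).
\]
The $\eta_i$ are bounded for fixed $N$, and \eqref{eq:envelope} holds for every switched neuron. The initial values may be iid with law $\mu_0$, in which case we put $Q_i=Q^r$. They may also be fixed points $\vartheta_i$, in which case $Q_i=Q^r_{\vartheta_i}$.

\begin{lemma}[Change of measure]\label{lem:switch}
The law $P^\tau$ of the switched system agrees with that of \eqref{eq:particles} up to time $\tau$. For $I\subset\{1,\dots,N\}$ and $t\le T$, the relative entropy of the paths $(\theta_i)_{i\in I}$ on $[0,t]$ with respect to $\bigotimes_{i\in I}Q_i$ is at most
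\begin{equation}\label{eq:block}
\frac1{4\lambda}\sum_{i\in I}\E^\tau\int_0^t|\eta_i|^2ds .
\end{equation}
If $\sum_i\int_0^T|\eta_i|^2ds\le\Lambda$ surely, then $P^\tau(E)\le e^{\Lambda/4\lambda}\big((\bigotimes_iQ_i)(E)\big)^{1/2}$ for every event $E$.
\end{lemma}
\begin{proof}
Define $P^\tau$ by its density with respect to $\bigotimes_iQ_i$, the stochastic exponential of $(2\lambda)^{-1/2}\sum_i\int\eta_i\cdot dB_i$. The first claim follows from (F1). For the second, start from $P^\tau$ and remove only the drifts $\eta_i$ with $i\in I$ on $[0,t]$ by Girsanov's theorem. The entropy of $P^\tau$ with respect to the new measure is \eqref{eq:block}. Under the new measure the neurons in $I$ solve decoupled copies of \eqref{eq:driven}, so their law is $\bigotimes_{i\in I}Q_i$. Projection does not increase entropy. Finally, the density has second moment at most $e^{\Lambda/2\lambda}$, and Cauchy--Schwarz gives the last claim.
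\end{proof}

\section{Theorem A: existence and uniqueness of the mean-field limit}\label{sec:A}

\begin{main}[Two moments for existence, three for uniqueness]\label{thm:A}
Assume H1--H3 and $\mu_0\in\cP_2$.
\begin{enumerate}[label=(\roman*)]
\item $\cS$ is nonempty, and $\inf_{\mu\in\cS}W_2(\mu^N,\mu)\to0$ in probability.
\item For each $\mu\in\cS$ there is $C$ such that $\sup_{t\le T}\|\theta\|_{L^q(\mu_t)}\le C(\|\theta\|_{L^q(\mu_0)}+\sqrt q)$ for all $q\ge1$.
\item If \eqref{eq:osgood} holds, then $\cS$ has exactly one element $\mu$, and $\sup_{t\le T}W_2(\mu^N_t,\mu_t)\to0$ in probability.
\end{enumerate}
\end{main}

\subsection{Compactness and identification of the limit}
\begin{proposition}[Concentration near solutions]\label{prop:exist}
There is a compact set $\cK\subset\cP_2(\cC)$ such that $\cS\cap\cK\ne\emptyset$ and the distance from $\mu^N$ to $\cS\cap\cK$ tends to zero in probability. Every $\nu\in\cK$ satisfies $\sup_t\nu_t\jb\theta^2\le K$, where $K$ depends on $\mu_0$ only through a bound on its second moment.
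\end{proposition}
\begin{proof}
Take $K$ from Proposition~\ref{prop:apriori} with $K_0=\mu_0\jb\theta^2+1$. With probability tending to one, $m^*\le K$ and so $[\theta_i]\le C_1\Gamma_i$ for all $i$. By the de la Vall\'ee-Poussin lemma there is a continuous increasing superlinear $\chi\ge0$ with $K':=1+\E\chi(C_1^2\Gamma^2)<\infty$. Set
\[
\cK=\Big\{\nu:\ \sup_t\nu_t\jb\theta^2\le K,\ \int\chi([\gamma]^2)\,d\nu(\gamma)\le K'\Big\}.
\]
This set is $W_2$-compact by the Arzel\`a--Ascoli theorem and uniform integrability. The law of large numbers gives $\PP(\mu^N\in\cK)\to1$.

Let $\nu\in\cK\setminus\cS$ and $r=r(\nu)$. Since $\nu\ne Q^r$, there are a continuous $\psi:\cC\to[-1,1]$ and $\eps_0>0$ with $|\nu\psi-Q^r\psi|>\eps_0$. For $\eps>0$ the set
\[
O=\big\{\nu'\in\cK:\ \sup_t\|r(\nu')_t-r_t\|<\eps,\ |\nu'\psi-Q^r\psi|>\eps_0\big\}
\]
is a neighbourhood of $\nu$ in $\cK$. Switch at $\tau=\tau_{K+1}\wedge\inf\{t:\|r^N_t-r_t\|\ge\eps\}$. Then $\tau=\infty$ on $\{\mu^N\in O\}$, and $\sum_i\int|\eta_i|^2\le CN\eps^2$. Lemma~\ref{lem:switch} and Hoeffding's inequality give
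\[
\PP(\mu^N\in O)\le\sqrt2\exp\big(CN\eps^2-N\eps_0^2/4\big),
\]
which tends to zero if $\eps$ is small. By a finite covering, each compact subset of $\cK\setminus\cS$ contains $\mu^N$ with vanishing probability. Hence $\cK$ meets $\cS$. The convergence follows by taking the subset of $\cK$ at distance at least $\eps$ from $\cS\cap\cK$.
\end{proof}

\subsection{Stability of a single neuron}
Let $\varphi^r_t(\vartheta)$ be the mean of $\Phi(X_t)$ under $Q^r_\vartheta$.

\begin{lemma}[Response to a change of residual]\label{lem:response}
Let $r,\tilde r\in C([0,T];H)$, $U(t)=\int_0^t\|r_s-\tilde r_s\|^2ds$ and $R=\jb\vartheta$. Then
\[
\|\varphi^r_t(\vartheta)-\varphi^{\tilde r}_t(\vartheta)\|\le CR^2\int_0^t\min\big(1,R\sqrt{U(s)}\big)\,ds+CR\sqrt{U(t)},
\]
where $C$ depends on $r,\tilde r$ only through their supremum norms.
\end{lemma}
\begin{proof}
By (F1), \eqref{eq:basic} and \eqref{eq:envelope}, the relative entropy of the two laws on $[0,s]$ is at most $CR^2U(s)$. Let $s_j=\min(jR^{-2},t)$ for $0\le j\le n=\lceil R^2t\rceil$. Under either law,
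\[
\|\Phi(X_{s_j})-\Phi(X_{s_{j-1}})\|\le C\Gamma\big(\Gamma R^{-2}+|B_{s_j}-B_{s_{j-1}}|\big),
\]
and the right side has $L^2$ norm at most $C$. By (F2), the two means of this increment differ by at most $C\min(1,R\sqrt{U(s_j)})$. For $j\le n-2$ this is at most $CR^2\int_{s_j}^{s_{j+1}}\min(1,R\sqrt U)\,ds$, because $U$ is nondecreasing. Each of the last two terms is at most $CR\sqrt{U(t)}$. Sum over $j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}
Part (i) is Proposition~\ref{prop:exist}, and (ii) follows from \eqref{eq:envelope}. For (iii), let $r,\tilde r$ be the residuals of two solutions. Put
\[
\omega(\eps)=\int\jb\theta^2\min(1,\eps\jb\theta)\,d\mu_0=\eps M(1/\eps),\qquad W(t)=\int_0^t\omega\big(\sqrt{U(s)}\big)\,ds .
\]
Integrating Lemma~\ref{lem:response} against $\mu_0$ gives $U'\le C(W^2+U)$. Since $W$ is nondecreasing, Gronwall's lemma gives $U\le CW^2$, and so $U'\le CW^2$. Multiply this by $\omega(\sqrt U)=W'$ and integrate to obtain $\int_0^U\omega(\sqrt s)\,ds\le CW^3$. The function $\omega$ is nondecreasing and $\omega(\eps/2)\ge\omega(\eps)/2$. With $\eps=\sqrt{U(t)}$ we therefore have
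\[
\eps^3M(1/\eps)=\eps^2\omega(\eps)\le CW^3 .
\]
We claim that, wherever $W>0$,
\begin{equation}\label{eq:W}
W'\le CW\,M(W^{-3/2})^{2/3}.
\end{equation}
If $\eps\ge W^{3/2}$, then $W'=\eps M(1/\eps)\le CWM(1/\eps)^{2/3}$, and $M$ is nondecreasing. If $\eps<W^{3/2}$, then $W'\le\omega(W^{3/2})=W^{3/2}M(W^{-3/2})$, and $M(L)^{1/3}\le CL^{1/3}$. This proves \eqref{eq:W}.

After the substitution $L=W^{-3/2}$, condition \eqref{eq:osgood} is Osgood's condition for \eqref{eq:W}. As $W(0)=0$, we get $W\equiv0$ and $U\equiv0$. Thus $r=\tilde r$ and the two solutions coincide. Convergence follows from (i). \qed

\section{Theorem B: optimal rates under three to four moments}\label{sec:B}
In this section and the next, $\mu$ is the unique solution, $r=r(\mu)$, and
\[
\delta_t=f_{\mu^N_t}-f_{\mu_t}=r^N_t-r_t .
\]

\begin{main}[Prediction error]\label{thm:B}
Assume H1--H3. Let $3\le p\le4$ and $\mu_0\jb\theta^p\le M_p$. Then
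\[
\sup_{t\le T}\E\big[\|\delta_t\|^2\wedge1\big]\le CN^{1-p/2},
\]
where $C$ depends on $\mu_0$ only through $M_p$. For ReLU, $M_p\ge35$ and $N\ge4$, the supremum of the left side over all such $\mu_0$ is at least $\frac18N^{1-p/2}$.
\end{main}

\subsection{An ordered entropy inequality}
\begin{lemma}[Ordered entropy inequality]\label{lem:ordered}
Let $R_1\ge\dots\ge R_n\ge1$ and $c_1,\dots,c_n\ge0$. Let $Y_1,\dots,Y_n$ be random points of $\R^D$, and let $q_i$ be probability measures with
\[
\KL\big(\Law(Y_1,\dots,Y_k)\,\|\,q_1\otimes\dots\otimes q_k\big)\le c_1+\dots+c_k\qquad(1\le k\le n).
\]
Let $\psi:\R^D\to H$ be Borel. Suppose that $q_i\|\psi\|^2\le R_i^4$ and $\|\psi(Y_i)\|^2\le R_i^4+\xi_i$, where the $\xi_i\ge0$ are iid with $\E\xi_1^4<\infty$. Then, with $C$ depending only on $\E\xi_1^4$,
\[
\E\Big\|\sum_i\big(\psi(Y_i)-q_i\psi\big)\Big\|^2\le C\sum_iR_i^4+C\Big(\sum_iR_i^3\Big)\Big(\sum_iR_ic_i\Big).
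\]
\end{lemma}
\begin{proof}
Let $\nu_i$ be the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$, and let $k_i=\KL(\nu_i\|q_i)$. The chain rule gives $\sum_{i\le k}\E k_i\le\sum_{i\le k}c_i$ for each $k$. Since the $R_i$ are nonincreasing, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_iR_i\,\E k_i\le\sum_iR_ic_i .
\end{equation}
The terms $\psi(Y_i)-\nu_i\psi$ are martingale differences, so their sum has second moment at most $C\sum_iR_i^4$. It remains to bound $V=\sum_i\|\nu_i\psi-q_i\psi\|$.

Let $\zeta_i=(\|\psi(Y_i)\|^2-R_i^4)_+\le\xi_i$. Let $\bar\zeta_i$ be its conditional mean given $Y_1,\dots,Y_{i-1}$, and put $Z=\sum_i\bar\zeta_i$. Then $Z\le\sum_i\xi_i+|\sum_i(\zeta_i-\bar\zeta_i)|$. Burkholder's inequality, applied to each of the two sums, gives $\|(Z-n\E\xi_1)_+\|_{L^4}\le C\sqrt n$. So $\|Z\|_{L^2}\le Cn$, and the event $E=\{Z>n(\E\xi_1+1)\}$ has probability at most $Cn^{-2}$.

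By (F2), $V\le C\sum_i(R_i^4+\bar\zeta_i)^{1/2}(k_i\wedge1)^{1/2}$. Cauchy--Schwarz gives the two bounds
\[
V^2\le C\Big(\sum_iR_i^3+Z\Big)\sum_iR_ik_i,\qquad V^2\le Cn\Big(\sum_iR_i^4+Z\Big).
\]
On $E^c$ we have $Z\le C\sum_iR_i^3$, and we use the first bound with \eqref{eq:abel}. The second gives $\E[V^2;E]\le C(n^{-1}\sum_iR_i^4+n)\le C\sum_iR_i^4$.
\end{proof}

\subsection{Truncation of the initial sample}
Write $\vartheta_i=\theta_i(0)$, $R_i=\jb{\vartheta_i}$ and $\eps_N=N^{1-p/2}\ge N^{-1}$. Put $I=\{i:R_i\le N^{1/4}\}$, $K_0=M_p+1$ and
\[
\cG=\Big\{m(0)\le K_0,\ \frac1N\sum_{i\in I}R_i^3\le K_0\Big\}.
\]
The moment bound gives
\begin{equation}\label{eq:trunc}
N^{-1}\E\big[R_1^4;R_1^2\le K_0N\big]+\big(\E[R_1^2;R_1>N^{1/4}]\big)^2\le C\eps_N .
\end{equation}

\begin{lemma}[Good initial samples]\label{lem:good}
$\PP(\cG^c)\le C\eps_N$.
\end{lemma}
\begin{proof}
We have $\PP(\max_iR_i>\sqrt N)\le M_p\eps_N$. The average of the $R_i^2\one_{\{R_i\le\sqrt N\}}$ has mean at most $M_p$ and, by \eqref{eq:trunc}, variance at most $C\eps_N$. Chebyshev's inequality handles the first condition. The variables $R_i^3\one_{\{i\in I\}}$ are bounded by $N^{3/4}$ and have mean at most $M_p$. By Bernstein's inequality the second condition fails with probability at most $\exp(-cN^{1/4})$.
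\end{proof}

\subsection{Proof of Theorem~\ref{thm:B}}
By Proposition~\ref{prop:exist}, $\sup_t\|r_t\|$ is bounded in terms of $M_p$. Take $K$ from Proposition~\ref{prop:apriori}, and switch to the residual $r$ at $\tau=\tau_K$. We will prove that
\begin{equation}\label{eq:e}
e(t):=\E^\tau\big[\|\delta_t\|^2;\cG\big]\le C\eps_N .
\end{equation}
The upper bound then follows, since $\cG^c\cup\{\tau\le T\}$ has probability at most $C\eps_N$. By \eqref{eq:envelope} the function $e$ is bounded. Decompose
\begin{equation}\label{eq:three}
\delta_t=\frac1N\sum_{i\in I}\big(\Phi(\theta_i(t))-\varphi^r_t(\vartheta_i)\big)+\frac1N\sum_{i\notin I}\Phi(\theta_i(t))+\Big(\frac1N\sum_{i\in I}\varphi^r_t(\vartheta_i)-f_{\mu_t}\Big).
\end{equation}

We have $\|\varphi_t^r(\vartheta_i)\|\le CR_i^2$ and $f_{\mu_t}=\E\varphi^r_t(\vartheta_1)$. So \eqref{eq:trunc} bounds the variance and the squared mean of the third term by $C\eps_N$.

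Given the initial values, the second term has $L^2$ norm at most $CN^{-1}\sum_{i\notin I}R_i^2$. On $\cG$ every $R_i^2$ is at most $K_0N$. By \eqref{eq:trunc}, this term also contributes at most $C\eps_N$ to $e(t)$.

For the first term, fix initial values in $\cG$ and list $I$ in decreasing order of $R_i$. By Lemma~\ref{lem:switch} and \eqref{eq:envelope}, Lemma~\ref{lem:ordered} applies with $Y_i=\theta_i(t)$, $q_i=(Q^r_{\vartheta_i})_t$, $\psi=\Phi/C$, $\xi_i=[B_i]^4$ and
\[
c_i=C\,\E^\tau\Big[\int_0^{t\wedge\tau}\Gamma_i^2\|\delta_s\|^2ds\,\Big|\,\theta(0)\Big].
\]
Young's inequality gives
\[
\frac1N\sum_{i\in I}R_i\Gamma_i^2\le C(1+\Upsilon),\qquad \Upsilon=\Big(\frac1N\sum_{i=1}^N[B_i]^3-\E[B]^3-1\Big)_+ .
\]
Since $(x-1)_+\le x^2$, we have $\E^\tau[\Upsilon\mid\theta(0)]\le C/N$. Also $\|\delta_s\|\le C$ for $s<\tau$. Therefore
\[
\frac1N\sum_{i\in I}R_ic_i\le\frac CN+C\int_0^t\E^\tau\big[\|\delta_s\|^2\mid\theta(0)\big]\,ds .
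\]
On $\cG$ the factor $N^{-1}\sum_{i\in I}R_i^3$ is at most $K_0$. By \eqref{eq:trunc}, $N^{-2}\E\sum_{i\in I}R_i^4\le C\eps_N$. Adding the three terms of \eqref{eq:three} gives $e(t)\le C\eps_N+C\int_0^te(s)\,ds$, and \eqref{eq:e} follows.

For the lower bound, let $\mu_0$ put mass $N^{-p/2}$ at $(w,b,a)=(0,\sqrt N,\sqrt N)$ and the rest at the origin. Then $\mu_0\jb\theta^p\le1+(1+\sqrt2)^4\le35$ and $f_{\mu_0}\equiv\eps_N\le\frac12$. With probability at least $\eps_N/2$ some neuron starts away from the origin, and then $f_{\mu_0^N}\ge1$. Hence $\E[\|\delta_0\|^2\wedge1]\ge\eps_N/8$. \qed

\section{Theorem C: entropy, objective gap and Wasserstein distance}\label{sec:C}

\begin{main}[Rates when all moments are finite]\label{thm:C}
Assume H1--H3, and let $\mu_0$ have finite moments of every order. The following hold uniformly in $t\le T$.
\begin{enumerate}[label=(\roman*)]
\item $\E\|\delta_t\|^2\le C/N$ and $\KL(P^N\|\mu^{\otimes N})\le C$.
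\item $\int\jb\theta^2\,d\,|\Law(\theta_1(t))-\mu_t|\le C/N$ and $|\E\cR(\mu^N_t)-\cR(\mu_t)|\le C/N$.
\item If $d\ge3$, then $\E W_2^2(\mu^N_t,\mu_t)\le CN^{-2/(d+2)}$.
\end{enumerate}
The rate in (iii) is sharp: for every $d\ge1$ and $t\in(0,T]$ there is $c_t>0$ such that $W_2^2(\mu^N_t,\mu_t)\ge c_tN^{-2/(d+2)}$ surely.
\end{main}

\subsection{Removal of the localization}
\begin{lemma}[Entropy and fluctuations]\label{lem:fluct}
Part (i) of Theorem~\ref{thm:C} holds, and $\E\sup_t\jb{\theta_1(t)}^q\le C_q$ for all $q$. For every Borel $\psi:\R^D\to H$ with $\|\psi(\theta)\|\le\jb\theta^4$,
\begin{equation}\label{eq:fluct}
\E\|\mu^N_t\psi-\mu_t\psi\|^2\le C/N .
\end{equation}
\end{lemma}
\begin{proof}
Use $\cG$ and $\tau$ from Section~\ref{sec:B} with $p=4$. All moments are finite, so the Marcinkiewicz--Zygmund inequality and Proposition~\ref{prop:apriori} show that $E=\cG^c\cup\{\tau\le T\}$ has probability $O(N^{-q})$ for every $q$. The moments of $m^*$ are bounded uniformly in $N$, and $\jb{\theta_i(t)}^2\le Nm^*$. Consequently $E$ contributes $O(N^{-1})$ to the mean of any quantity bounded by a polynomial in $N$ and $m^*$.

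Off $E$ the true and switched systems agree. The moment bound now follows from \eqref{eq:envelope}, and \eqref{eq:e} gives $\E[m(t)\|\delta_t\|^2]\le C/N$. For every level $n$, Lemma~\ref{lem:switch} yields
\[
\KL(P^{\tau_n}\|\mu^{\otimes N})\le CN\int_0^T\E\big[m(t)\|\delta_t\|^2\big]\,dt\le C .
\]
As $n\to\infty$, $P^{\tau_n}\to P^N$ in total variation. Lower semicontinuity of entropy completes (i).

For \eqref{eq:fluct}, apply Lemma~\ref{lem:ordered} under $P^\tau$ to $\psi/C$, with $R_i=1$, $q_i=\mu_t$, $\xi_i=\Gamma_i^8$, $c_1=C$ and $c_i=0$ for $i>1$. Then add the contribution of $E$.
\end{proof}

\subsection{The law of one neuron}
\begin{proposition}[Weak error]\label{prop:weak}
The function $V(t)=\int\jb\theta^2d\,|\Law(\theta_1(t))-\mu_t|$ satisfies $V(t)\le C/N$.
\end{proposition}
\begin{proof}
Fix $t>0$ and $\phi\in C_c^\infty(\R^D)$ with $|\phi|\le\jb\theta^2$. Let $\beta^{(n)}=\beta^r\one_{\{|\theta|\le n\}}$, and let $u_n$ be the solution given by (F3) of
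\[
\partial_su_n+\lambda\Delta u_n+\beta^{(n)}\cdot\nabla u_n=0,\qquad u_n(t,\cdot)=\phi .
\]
It\^o's formula represents $u_n(s,\theta)$ as the mean of $\phi$ at time $t$ along the diffusion with drift $\beta^{(n)}$. By \eqref{eq:envelope}, $|u_n(s,\theta)|\le C\jb\theta^2$ uniformly in $n$ and $\phi$.

Put $\ell=\min(\jb\theta^{-1},\sqrt{t-s})$ and rescale the cylinder $(s,s+\ell^2)\times B(\theta,\ell)$ to unit size. The rescaled drift is at most $C\ell\jb\theta\le C$. The interior estimate in (F3) gives
\[
|\nabla u_n(s,\theta)|\le C\ell^{-1}\jb\theta^2\le C(t-s)^{-1/2}\jb\theta^3 .
\]
Hence $\psi_s(\theta)=J(\theta)^*\nabla u_n(s,\theta)\in H$ has norm at most $C(t-s)^{-1/2}\jb\theta^4$.

Apply It\^o's formula to $u_n(s,\theta_1(s))$ and to $u_n(s,X_s)$ with $X\sim\mu$, take means, and subtract. The initial laws agree. The terms containing $\beta^r-\beta^{(n)}$ vanish as $n\to\infty$, by the gradient and moment bounds. Exchangeability gives
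\[
\E\phi(\theta_1(t))-\mu_t\phi=-\int_0^t\E(\mu^N_s\psi_s,\delta_s)\,ds+o(1)\qquad(n\to\infty).
\]
Write $\mu_s^N\psi_s=\mu_s\psi_s+(\mu^N_s-\mu_s)\psi_s$. The first part is deterministic, and $\|\E\delta_s\|\le CV(s)$. For the second part use Cauchy--Schwarz and Lemma~\ref{lem:fluct}. Letting $n\to\infty$ and taking the supremum over $\phi$, we find
\[
V(t)\le C\int_0^t(t-s)^{-1/2}\big(V(s)+N^{-1}\big)\,ds .
\]
The function $V$ is bounded. Iterating once removes the singularity, and Gronwall's lemma concludes.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:C}}
Part (i) is in Lemma~\ref{lem:fluct}. Part (ii) follows from Proposition~\ref{prop:weak} and the identity
\[
\E\cR(\mu^N_t)-\cR(\mu_t)=(r_t,\E\delta_t)+\tfrac12\E\|\delta_t\|^2 .
\]

For (iii), let $\nu_i$ be the conditional law of $\theta_i(t)$ given $\theta_1(t),\dots,\theta_{i-1}(t)$, and let $k_i=\KL(\nu_i\|\mu_t)$. By (i), $\sum_i\E k_i\le C$. Draw pairs $(\theta_i(t),Y_i)$ successively from the maximal coupling of $\nu_i$ and $\mu_t$. The $Y_i$ are then iid with law $\mu_t$. By (F2) and the fourth-moment bound,
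\[
\E|\theta_i(t)-Y_i|^2\le2\,\E\int|\theta|^2d|\nu_i-\mu_t|\le C(\E k_i)^{1/2}.
\]
The average over $i$ is at most $CN^{-1/2}$. For $D\ge5$, (F4) and the triangle inequality give (iii).

For $t>0$, the law $\mu_t$ has a density by (F1). Choose $\Lambda$ so that the set where this density is at most $\Lambda$ has mass at least $3/4$. If $c$ is small, any $N$ balls of radius $c(\Lambda N)^{-1/D}$ cover at most $1/4$ of mass within that set. So mass at least $1/2$ must be moved by at least this radius to reach a measure with $N$ atoms. \qed

\section{Theorem D: failure of the limit below three moments}\label{sec:D}

\begin{main}[Sharpness of the third moment]\label{thm:D}
Let $d=2$. Let $\rho$ be uniform on the four inputs $(\pm1,1)$, $(\pm2,0)$, each with label $4$. Suppose that $0\le\sigma'\le1$ and $\sigma(s)=\max(s,0)$ for $|s|\ge1$, and let $h(\theta)=-\kappa\theta$ with $\kappa\ge0$. For all $\lambda,T>0$ there are $t_*\in(0,T]$, $c>0$ and a law $\mu_0$ with
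\begin{equation}\label{eq:tail}
\mu_0(|\theta|>L)\le CL^{-3}(\log L)^9\qquad(L\ge2)
\end{equation}
such that $F_N=f_{\mu^N_{t_*}}(1,1)-f_{\mu^N_{t_*}}(-1,1)$ satisfies
\[
\PP(F_N\ge c)=\PP(F_N\le-c)\ge c\qquad\text{for all large }N .
\]
In particular, the output has no deterministic limit along any subsequence, and $\cS$ has at least two elements.
\end{main}

\subsection{The construction}
Write $\theta=(z,u,b,a)$, so that $w=(z,u)$. The preactivations at $x_1^\pm=(\pm1,1)$ and $x_2^\pm=(\pm2,0)$ are
\[
\ell_1^\pm=u+b\pm z,\qquad \ell_2^\pm=b\pm2z .
\]
Put $g_j^\pm(t)=1-\frac14f_{\mu^N_t}(x_j^\pm)$, $G=g_1^++g_1^-$ and $S=g_1^+-g_1^-$. Thus $F_N=-4S(t_*)$. While $\ell_1^\pm>1$, the drift of a neuron is
\begin{equation}\label{eq:drift}
\begin{aligned}
z&:\ a\big(S+2g_2^+\sigma'(\ell_2^+)-2g_2^-\sigma'(\ell_2^-)\big)-\kappa z,\\
u&:\ aG-\kappa u,\\
b&:\ a\big(G+g_2^+\sigma'(\ell_2^+)+g_2^-\sigma'(\ell_2^-)\big)-\kappa b,\\
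a&:\ G(u+b)+Sz+g_2^+\sigma(\ell_2^+)+g_2^-\sigma(\ell_2^-)-\kappa a .
\end{aligned}
\end{equation}

Fix a large integer $k_0$ and set
\[
R_k=10^{4k},\quad p_k=k^9R_k^{-3},\quad \sm_k=p_kR_k^2=\frac{k^9}{R_k},\quad t_k=k^{-3},\quad t_k^\pm=t_k\pm k^{-41/10}.
\]
Let $\Delta_k=t_k-t_{k+1}\sim3k^{-4}$ and $t_*=t_{k_0}$. For $k>k_0$, the law $\mu_0$ puts mass $p_k/2$ on each of the two points
\[
\vartheta_k^\pm=(\pm k^{9/10},\ R_k,\ -2t_kR_k,\ R_k).
\]
Neurons starting there are said to have \emph{level} $k$. The remaining mass $p_0$ is put at the \emph{bulk} point $(0,20,-10,a_0)$, where $10p_0a_0=-\sum_{k>k_0}\sm_k(1-2t_k)$. Then \eqref{eq:tail} holds, $f_{\mu_0}$ vanishes on the data, and $\mu_0$ is invariant under $z\mapsto-z$.

In this section constants do not depend on $k_0$. The symbol $o(1)$ means a quantity that tends to zero as $k_0\to\infty$, uniformly over levels, over times in $[0,t_*]$ and over $N\ge N_0(k_0)$. The second moment of $\mu_0$ is bounded uniformly in $k_0$.

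Call neuron $i$ \emph{quiet at time $t$} if $\sqrt{2\lambda}\,|B_i|\le1$ on $[0,t]$. Its \emph{linear copy} $\hat\theta_i$ has the same initial value and the same noise. The drift of the copy is \eqref{eq:drift} with the $g_2^\pm$ terms deleted and with $g_1^\pm$ clipped to $[0,2]$. The coefficients $g_1^\pm$ are always those of the true network.

Finally, let $k_N$ be the largest $k$ with $Np_k\ge100$. Then $k_N\asymp\log N$, and for large $N$ we have $N^{-2/5}\le R_{k_N}^{-1}$ and $N^{-1/4}\le k_N^{-6/5}$.

\subsection{An event of positive probability}
\begin{lemma}[The seed event]\label{lem:event}
There is $c>0$ such that, for all large $N$, the following hold together with probability at least $c$, for every $k_0<k\le k_N$.
\begin{enumerate}[label=(E\arabic*)]
\item $\jb{\theta_i(t)}+\jb{\hat\theta_i(t)}\le C\Gamma_i$ for all $i$ and $t$, and $|g_j^\pm(t)-1|\le Ck^{-6/5}$ for $t\le t_{k-1}$ and $j=1,2$.
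\item $N^{-1}\sum_i\Gamma_i^2\one\{i\text{ is not quiet at }t_{k-1}\}\le R_k^{-1}$.
\item $|N^{-1}\sum_i\hat a_i(t)\hat z_i(t)|\le CN^{-2/5}+C\int_0^t|S|\,ds$ for $t\le t_*$.
\item No neuron starts at $\vartheta^-_{k_N}$ or at a level above $k_N$. The number of neurons of level $k$ lies in $[Np_k/4,\,2Np_k]$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show that (E1)--(E3) have probability tending to one, and that (E4) has probability bounded below.

(E1) By Proposition~\ref{prop:apriori} and \eqref{eq:envelope}, with probability tending to one we have $[\theta_i]+[\hat\theta_i]\le C\Gamma_i$ for all $i$, and $N^{-1}\sum_i\Gamma_i^2\le C$. Then \eqref{eq:basic} gives $\|f_{\mu^N_t}-f_{\mu^N_0}\|\le Ct^{2/5}$. At each input, $f_{\mu_0^N}$ is an average of centred iid variables with a moment of order $7/5$. By the Marcinkiewicz--Zygmund law it is $o(N^{-2/7})$ in probability. Hence $|g_j^\pm(t)-1|\le C(t^{2/5}+N^{-1/4})$, which gives (E1). In particular the clipping is inactive on $[0,t_*]$.

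(E2) The mean of the left side is at most $Ce^{-ck^3}\le2^{-k}R_k^{-1}$. The failure probability at level $k$ is thus at most $2^{-k}$. For fixed $k$ it tends to zero by the law of large numbers. By dominated convergence, the sum over $k$ tends to zero.

(E3) Let $\hat y_i=(\hat u_i,\hat b_i,\hat a_i)$ and $\Xi=N^{-1}\sum_i\hat z_i\hat y_i\in\R^3$. The noises of $\hat z_i$ and $\hat y_i$ are independent, so
\[
d\Xi=\Big(\mathsf A_t\Xi+\frac SN\sum_i\big(\hat a_i\hat y_i+(0,0,\hat z_i^2)\big)\Big)dt+d\mathcal N_t,
\]
with clipped coefficients. Here $\mathsf A_t$ is a bounded matrix and $\mathcal N$ is a martingale with $\E\sup_t|\mathcal N_t|^2\le C/N$. By symmetry, $\Xi(0)$ is an average of centred iid vectors. Their variance is at most $C\sum_k\sm_kk^{9/5}<\infty$. So $|\Xi(0)|+\sup_t|\mathcal N_t|\le N^{-2/5}$ with probability tending to one. Gronwall's lemma gives (E3).

(E4) The excluded points have total mass at most $C/N$, so they are avoided with probability bounded below. Conditionally on this, the count at level $k$ is binomial with mean in $[Np_k/2,\,4Np_k/3]$. It deviates by more than half its mean with probability at most $8/(Np_k)$. These bounds sum to less than $1/2$.
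\end{proof}

From now on we work on this event, and the estimates are deterministic.

\subsection{The motion of a quiet neuron}
Let $\tau_i$ now denote the first time at which $\max(\ell_2^+,\ell_2^-)\ge-1$ for neuron $i$. Put $D_i=a_iz_i-\hat a_i\hat z_i$. A neuron coincides with its copy as long as $\ell_1^\pm>1$ and $t\le\tau_i$. A quiet bulk neuron stays within distance $2$ of its starting point. It therefore has $\ell_1^\pm>1$, $\ell_2^\pm<-1$ and $D_i=0$.

\begin{lemma}[Splitting]\label{lem:split}
Let neuron $i$ have level $j$ and be quiet at time $t\le t_*$. Then $\ell_1^\pm>1$ and $a_i=(1+o(1))R_j$ on $[0,t]$, and
\begin{equation}\label{eq:Dupper}
|D_i(t)|\le3R_j^2(t-t_j^-)_+ .
\end{equation}
If $t\ge t_j^+$, then $\tau_i\in[t_j^-,t_j^+]$. If in addition $\eps z_i(\tau_i)\ge7$ for a sign $\eps$, then
\begin{equation}\label{eq:Dlower}
\eps D_i(t)\ge R_j^2(t-t_j^+).
\end{equation}
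\end{lemma}
\begin{proof}
Drop the index $i$ and put $R=R_j$. By Gronwall's lemma, $\theta(s)$ and $\hat\theta(s)$ lie within $C(Rs+1)$ of $\theta(0)$ for $s\le t$. So $a$ and $u$ are $(1+o(1))R$, while $b$, $z$ and $\hat z$ are $o(R)$. This gives the first assertions.

For $s\le\min(t,\tau,t_j^+)$, (E1) gives $G=2+O(j^{-6/5})$ and $S=O(j^{-6/5})$. Also $a=R(1+O(j^{-3}))$ and $|b|+|z|=O(Rj^{-3})$. Integrating \eqref{eq:drift} yields
\[
\max(\ell_2^+,\ell_2^-)=b+2|z|=2R(s-t_j)+O(Rj^{-21/5}).
\]
Since $21/5>41/10$, we get $\tau\ge\min(t,t_j^-)$. If $t\ge t_j^+$, we also get $\tau\le t_j^+-14/R$.

The noise cancels in $\theta-\hat\theta$, which vanishes up to $\tau$ and has derivative $O(R)$ afterwards. From $D=a(z-\hat z)+(a-\hat a)\hat z$ and \eqref{eq:drift} we obtain, for $t\ge\tau$,
\begin{equation}\label{eq:Dformula}
D(t)=R^2\int_\tau^t\big(2\sigma'(\ell_2^+)-2\sigma'(\ell_2^-)+o(1)\big)\,ds .
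\end{equation}
This proves \eqref{eq:Dupper}.

For \eqref{eq:Dlower} we may take $\eps=1$. Then $\ell_2^+(\tau)=-1$ and $\ell_2^-(\tau)\le-29$. As long as $\ell_2^-<-1$, the drifts of $\ell_2^+$ and $\ell_2^-$ are
\[
R\big(2+5\sigma'(\ell_2^+)+o(1)\big)\ge R\qquad\text{and}\qquad R\big(2-3\sigma'(\ell_2^+)+o(1)\big)\le3R .
\]
Their noise increments are at most $2\sqrt5<5$. Hence $\ell_2^+>1$ from time $\tau+7/R$ on, and from then on the drift of $\ell_2^-$ is negative. So $\ell_2^-$ stays below $-29+21+5=-3$, and the condition $\ell_2^-<-1$ persists up to time $t$. Now \eqref{eq:Dformula} gives $D(t)\ge R^2(t-\tau-14/R)$, which implies \eqref{eq:Dlower}.
\end{proof}

\subsection{The cascade}
Let $Y_j(t)$ be $N^{-1}$ times the sum of $D_i(t)$ over the neurons of level $j$ that are quiet at $t$. By (E4) and \eqref{eq:Dupper},
\[
|Y_j(t)|\le E_j(t):=6\sm_j(t-t_j^-)_+ .
\]
Sums over $j$ below are restricted to $k_0<j\le k_N$, and $E=\sum_jE_j$.

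We have $-2S=(2N)^{-1}\sum_ia_i(\sigma(\ell_{1,i}^+)-\sigma(\ell_{1,i}^-))$. A quiet neuron contributes $a_iz_i/N=(\hat a_i\hat z_i+D_i)/N$ to this expression. By (E1)--(E3), for $k_0<k\le k_N$ and $t\le t_{k-1}$,
\[
\Big|2S(t)+\sum_jY_j(t)\Big|\le\frac C{R_k}+C\int_0^t|S|\,ds .
\]
Since $E$ is nondecreasing and $t_*=o(1)$, Gronwall's lemma gives, in the same range,
\begin{equation}\label{eq:signal}
|S(t)|\le C\Big(E(t)+\frac1{R_k}\Big),\qquad
\Big|2S(t)+\sum_jY_j(t)\Big|\le\frac C{R_k}+o(1)E(t).
\end{equation}

Next, $\sm_{j+1}\le2\cdot10^{-4}\sm_j$, and $t_k^+-t^-_{k+1+l}\le(l+2)\Delta_k$ for $l\ge1$. Both $6\sum_{l\ge1}(l+2)(2\cdot10^{-4})^l$ and $3\sum_{l\ge1}(l+2)^2(2\cdot10^{-4})^l$ are below $1/100$. Hence, for $k\ge k_0$,
\begin{equation}\label{eq:deep}
\sum_{j\ge k+2}E_j(t_k^+)\le\frac{\sm_{k+1}\Delta_k}{100},\qquad
\int_0^{t_k^+}\sum_{j\ge k+2}E_j\,ds\le\frac{\sm_{k+1}\Delta_k^2}{100}.
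\end{equation}
Moreover $E_j=0$ on $[0,t_k^+]$ for $j<k$, and
\begin{equation}\label{eq:self}
\int_0^{t_k^+}E_k\,ds=12\,\sm_kk^{-41/5}.
\end{equation}

\begin{proposition}[Alternating signs]\label{prop:cascade}
Let $k_0<k\le k_N$ and $\eps_k=(-1)^{k_N-k}$. Every neuron of level $k$ that is quiet at $t_k^+$ satisfies $\eps_kz_i(\tau_i)\ge7$.
\end{proposition}
\begin{proof}
For such a neuron $\tau_i\in[t_k^-,t_k^+]$. Solving the equation for $z_i$, with the noise term integrated by parts, gives
\begin{equation}\label{eq:z}
e^{\kappa\tau_i}z_i(\tau_i)=z_i(0)+R_k\int_0^{\tau_i}(1+o(1))S(s)\,ds+O(1).
\end{equation}
We argue by downward induction. For $k=k_N$, \eqref{eq:signal} and \eqref{eq:self} show that the middle term is $O(R_k\sm_kk^{-41/5}+1)=O(k^{4/5})$. By (E4), $z_i(0)=k^{9/10}$, and the claim follows.

Suppose the claim holds at level $k+1$. By (E2) and (E4), the neurons of that level that are quiet at $t_{k-1}$ number at least $NR_{k+1}^{-2}(\sm_{k+1}/4-R_k^{-1})\ge Np_{k+1}/5$. So \eqref{eq:Dlower} gives
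\begin{equation}\label{eq:main}
\eps_{k+1}Y_{k+1}(s)\ge\tfrac15\sm_{k+1}(s-t_{k+1}^+)\qquad(t_{k+1}^+\le s\le t_{k-1}).
\end{equation}
The integral of the right side over $[t_{k+1}^+,\tau_i]$ is $(\frac1{10}+o(1))\sm_{k+1}\Delta_k^2$.

We compare this with the other terms. By \eqref{eq:self}, the integrals of $|Y_{k+1}|$ up to $t_{k+1}^+$ and of $|Y_k|$ up to $t_k^+$ are $o(\sm_{k+1}\Delta_k^2)$. The levels $j\ge k+2$ are controlled by \eqref{eq:deep}, and the levels $j<k$ contribute nothing. Also $\int_0^{t_k^+}E\,ds\le C\sm_{k+1}\Delta_k^2$. Therefore \eqref{eq:signal} gives
\[
-2\eps_{k+1}\int_0^{\tau_i}(1+o(1))S\,ds\ge\Big(\frac1{10}-\frac1{100}-o(1)\Big)\sm_{k+1}\Delta_k^2-\frac C{R_k}.
\]
Since $R_k\sm_{k+1}\Delta_k^2\asymp k$, \eqref{eq:z} yields $\eps_ke^{\kappa\tau_i}z_i(\tau_i)\ge ck-k^{9/10}-C$. This proves the claim when $k_0$ is large.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:D}}
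Apply Proposition~\ref{prop:cascade} and (E2) at level $k_0+1$. As in \eqref{eq:main}, we get
\[
\eps_{k_0+1}Y_{k_0+1}(t_*)\ge\big(\tfrac15-o(1)\big)\sm_{k_0+1}\Delta_{k_0}.
\]
We have $\sm_{k_0+1}\Delta_{k_0}\asymp k_0^5/R_{k_0+1}$. Use \eqref{eq:signal} with $k=k_0+1$ and \eqref{eq:deep} with $k=k_0$ to obtain
\[
2|S(t_*)|\ge\tfrac1{10}\,\sm_{k_0+1}\Delta_{k_0}.
\]
Now fix $k_0$ large enough for all the preceding estimates and for $t_*\le T$. The right side is then a positive number independent of $N$. By Lemma~\ref{lem:event}, the bound holds with probability bounded below.

Reflecting $z\mapsto-z$ in all neurons preserves the equation and the initial law, and changes the sign of $F_N$. By uniqueness in law, $F_N$ is symmetric. This proves the main assertion.

If every solution satisfied $f_{\mu_{t_*}}(1,1)=f_{\mu_{t_*}}(-1,1)$, then Proposition~\ref{prop:exist} would give $F_N\to0$ in probability. So some solution is asymmetric, and its reflection is a second solution. \qed

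\section{Architectures and initial laws}\label{sec:examples}
Theorems~\ref{thm:A}--\ref{thm:C} cover ReLU, leaky ReLU, softplus, GELU, SiLU and $\tanh$. They apply to every finite data set and to every population with two moments.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Initial law & Unique deterministic limit & Squared prediction error\\
\midrule
All moments, e.g.\ Gaussian & yes & $O(N^{-1})$\\
Moment of order $p\in[3,4]$ & yes & $O(N^{1-p/2})$, truncated at one\\
Tail $O(L^{-3}(\log L)^{1/2})$ & yes & tends to zero in probability\\
Tail $O(L^{-3}(\log L)^{9})$ & can fail & can stay of order one\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Weighted moment classes.} \citet{xodarev} works in the classes defined by $\sup_nw(n)\|\theta\|_{L^{2n}(\mu)}<\infty$. Theorem~\ref{thm:C} applies to every initial law in any of them. By Theorem~\ref{thm:A}(ii), the flow preserves such a class whenever $w(n)\lesssim n^{-1/2}$.

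\paragraph{Student initialization.} Independent Student coordinates with three degrees of freedom have no third moment. However $M(L)\asymp\log L$, so \eqref{eq:osgood} holds and the mean-field limit is valid.

\section{Open problems and outlook}\label{sec:open}

\subsection{The logarithmic window}
The critical power is exactly three, but the critical power of the logarithm is not determined. For tails $L^{-3}(\log L)^\beta$ we have convergence when $\beta\le1/2$ and a counterexample when $\beta=9$.

\subsection{Long horizons}
All results concern a fixed finite horizon, and the dependence of the constants on $T$, $\lambda$ and $d$ has not been tracked. We have not revisited the gradient-flow and Fisher-information assertions of \citet{xodarev}. The behaviour of heavy-tailed networks as $T\to\infty$ is a separate question.

\subsection{Random limits}
In Theorem~\ref{thm:D}, every subsequential limit of $\mu^N$ is a random element of $\cS$. It would be interesting to describe which laws on $\cS$ arise in this way.

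\appendix
\section{Auxiliary results}\label{app}

\paragraph{(F1) Girsanov's theorem} \citep[Sections 3.5 and 5.3]{ks}. Let $\beta$ be Borel with $|\beta_t(\theta)|\le C\jb\theta$. Then $dX=\beta_t(X)dt+\sqrt{2\lambda}\,dB$ has a weak solution from each starting point, unique in law. This law is equivalent to that of the driftless process and is measurable in the starting point. For two such drifts and a common starting point, the relative entropy on $[0,t]$ is $(4\lambda)^{-1}\E\int_0^t|\beta_s-\tilde\beta_s|^2(X_s)\,ds$, with the mean taken under the first law. For a locally bounded Borel drift, existence and uniqueness in law hold up to the exit time from any bounded set.

\paragraph{(F2) Weighted total variation.} For probability measures $P,Q$ and measurable $F\ge0$,
\[
\int F\,d|P-Q|\le\big(2\,(P+Q)F^2\big)^{1/2}\,\min\big(2,\KL(P\|Q)\big)^{1/2}.
\]
To see this, write $|p-q|=(\sqrt p+\sqrt q)|\sqrt p-\sqrt q|$ for the densities and apply Cauchy--Schwarz. Then use the standard bound $\int(\sqrt p-\sqrt q)^2\le\min(2,\KL(P\|Q))$.

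\paragraph{(F3) Parabolic equations with measurable drift} \citep{krylov08}. Let $\beta$ be bounded and Borel, $\phi\in C_c^\infty(\R^D)$ and $q>D+2$. The equation $\partial_su+\lambda\Delta u+\beta\cdot\nabla u=0$ with $u(t,\cdot)=\phi$ has a solution in $W^{1,2}_q((0,t)\times\R^D)$. Both $u$ and $\nabla u$ are bounded and continuous. Any $W^{1,2}_q$ solution on $(0,1)\times B(0,1)$ satisfies $|\nabla u(0,0)|\le C\sup|u|$, where $C$ depends only on $D$, $q$, $\lambda$ and $\sup|\beta|$. It\^o's formula holds for $W^{1,2}_q$ functions along It\^o processes with noise $\sqrt{2\lambda}\,dB$ and bounded drift \citep[Section 2.10]{krylov80}. It extends to locally bounded drifts by stopping.

\paragraph{(F4) Empirical measures} \citep[Theorem 1]{fg}. Let $D\ge5$, and let $\nu$ be a law on $\R^D$ with a finite fourth moment. The empirical measure $\nu^N$ of $N$ iid samples satisfies $\E W_2^2(\nu^N,\nu)\le CN^{-2/D}$, where $C$ depends only on $D$ and that moment.

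\paragraph{(F5) Superposition} \citep[Theorem 2.5]{trevisan}. Let $(\mu_t)$ be a weakly continuous curve of probability measures solving $\partial_t\mu_t=-\nabla\cdot(\beta_t\mu_t)+\lambda\Delta\mu_t$, with $\int_0^T\mu_t|\beta_t|\,dt<\infty$. Then $(\mu_t)$ is the marginal flow of a weak solution of the corresponding SDE.

\end{document}
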